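# A Nearly Linear Time Auction for Approximate Equilibrium in Linear Exchange Markets

Claude

*Autonomous unpublished manuscript*

We consider exchange markets in which traders own portfolios of divisible goods and have linear utilities. Garg and Kapoor gave auctions that clear every good, balance every budget and make every purchase optimal, each up to a relative error $\epsilon$. We obtain the same guarantee, with exact clearing, by a deterministic auction that uses $O(\frac N\epsilon\log\frac N\epsilon\log N)$ arithmetic operations and comparisons. Here $N$ is the number of nonzero utilities and endowments. The result holds whenever each trader values some good and an equilibrium with positive prices exists. The bound does not depend on the magnitudes of the data, although the prices may have to span an exponentially wide range. For floating-point data the same bound holds on a word RAM, with goods cleared to within a factor $1+\epsilon$.

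*Key words:* Market Equilibrium, Auction Algorithm, Linear Exchange Market, Dynamic Trees

## 1. Introduction

In a linear exchange market, $n$ traders bring portfolios of $m$ divisible goods. Each trader sells its portfolio and spends the proceeds so as to maximize a linear utility function. Prices and an allocation form a *market equilibrium* if these choices use up exactly the supply. We ask how quickly an equilibrium can be approximated when the error must be small for every single trader and good.

Arrow and Debreu [2] proved that equilibria exist under general conditions, and Gale [7] characterized the linear markets that have one. Exact equilibria of linear markets can be found in polynomial time by the ellipsoid method (Jain [15]), by interior point methods (Ye [20]) and combinatorially (Duan and Mehlhorn [5]). Garg and Végh [9] gave a strongly polynomial algorithm. These running times are polynomials of degree at least four in the number of traders. Faster high-accuracy methods are known for Fisher markets, where budgets are fixed in advance; see Jiang et al. [17].

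The closest predecessor of this paper is the auction of Garg and Kapoor [10]. It finds a *$(1+\epsilon)$-approximate equilibrium*, in which each good, each budget and each purchase has relative error at most $\epsilon$. Theorems 7.1 and 7.2 of [10] give the running times

$$O\Big(\frac{nm(n+m)}{\epsilon}\log\frac{v_{max}}{v_{min}}\Big)\qquad\text{and}\qquad O\Big(\frac{n^2m(n+m)}{\epsilon}\log\frac{m\,v_{max}a_{max}}{v_{min}a_{min}}\Big).$$

The first requires all utilities to be positive, and the second holds for strongly connected markets. The logarithms measure the spread of the utilities and endowments.

Faster algorithms are known for a weaker *aggregate* notion, which compares the total value of the imbalance with the value of all goods. For this notion, Devanur and Vazirani [4] obtained a bound independent of the data. Ghiyasvand and Orlin [13] achieved $O(\frac{n+m}{\epsilon}(e+n\log n))$ time, where $e$ is the number of positive utilities. The aggregate notion promises nothing to a trader of small wealth. Garg, Husić and Végh [8] also use it, in an auction for gross substitute demands. They remark that a guarantee for each trader would make their running time substantially worse.

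We keep the stronger notion of [10]. Let $N\le 2nm$ be the number of nonzero utilities and endowments. Suppose that every trader values some good and that an equilibrium with positive prices exists. We compute a $(1+\epsilon)$-approximate equilibrium, with all goods sold exactly, in

$$O\Big(\frac N\epsilon\,\log\frac N\epsilon\,\log N\Big)$$

arithmetic operations and comparisons (Theorem 6.1). For floating-point data the bound also holds on a word RAM, with approximate clearing (Theorem 7.1).

Up to the factor $\log\frac N\epsilon\log N$, this improves the two bounds of [10] by at least $n+m$ and $n(n+m)$ respectively, and it removes their dependence on the data. When $N=O(e)$, it likewise gains a factor $n+m$ over [13], while giving a guarantee to each trader. For fixed $\epsilon$ it is within $O(\log^2N)$ of the time needed to read the input. The dependence on $1/\epsilon$ is linear, so exact algorithms remain preferable for very small $\epsilon$.

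The main obstacle is the spread of the prices. An auction that starts from equal prices and moves them one at a time in small steps may need quadratically many steps, even in a sparse market. We use two auctions. A descending auction finds a *seed*, a set of expensive goods whose owners can almost finance the purchase of those same goods. An ascending auction then spreads money outward from the seed, handling large sums first. It withholds a small fraction of every payment, so the money now in circulation bounds all future spending. Each remaining good therefore receives its first price within a polynomial factor of its final price.

Several ingredients come from earlier work. The bidding procedure is the push-relabel method of Goldberg and Tarjan [14], a relative of the auctions of Bertsekas [3], implemented with dynamic trees [19]. Acyclicity of the bidding graph and the use of two phases appear in [10], whose Lemma 6.1 is the model for our Lemma 4.2. Bidding along paths appears in [11], and the repeated conversion of revenue into budgets in [16]. We count payments as in the PageRank push algorithm of Andersen, Chung and Lang [1], and skip idle scales as in Orlin [18]. Fixing large coordinates first under a decaying threshold has been used to solve linear systems entrywise [12, 6]. Our contribution is the seed and the rules for opening and settling goods, which confine each price to a polynomial range.

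Section 2 defines the model and Section 3 gives the bidding procedure. Sections 4 and 5 present the two auctions. Section 6 proves the approximation guarantee, Section 7 bounds the precision, and Section 8 concludes.

## 2. Market Model

Trader $i$ owns $a_{ij}\ge0$ units of good $j$ and has utility $v_{ij}\ge0$ per unit of it. Let $a_j=\sum_i a_{ij}$. We discard goods with $a_j=0$ and traders who own nothing, and we assume throughout that each trader values some good. The input lists the $N$ positive numbers among the $a_{ij}$ and $v_{ij}$. Note that $N\ge n+m$.

Following conditions (5)–(7) of [10], an allocation $x\ge0$ and prices $p>0$ form a *$(1+\epsilon)$-approximate equilibrium* if

$$\forall j:\quad \frac{a_j}{1+\epsilon}\le\sum_i x_{ij}\le a_j, \tag{1}$$

$$\forall i:\quad (1-\epsilon)\sum_j a_{ij}p_j\le\sum_j x_{ij}p_j\le(1+\epsilon)\sum_j a_{ij}p_j, \tag{2}$$

$$\forall i,j,k:\quad x_{ij}>0\ \Rightarrow\ \frac{v_{ij}}{p_j}\ge\frac{v_{ik}}{(1+\epsilon)p_k}. \tag{3}$$

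The case $\epsilon=0$ is an exact equilibrium with positive prices.

The *endowment-valuation (E-V) graph* has an arc $i\to j$ when $v_{ij}>0$, and an *ownership arc* $j\to i$ when $a_{ij}>0$. Call a market *regular* if every ownership arc lies inside a strongly connected component. This can be tested in $O(N)$ time. The following reduction is standard (compare [7, 9, 15]).

**LEMMA 2.1** *A market that has an equilibrium with positive prices is regular. In a regular market, $(1+\epsilon)$-approximate equilibria of the strongly connected components can be combined into one for the whole market in $O(N)$ operations, without changing the allocations.*

PROOF. Given an equilibrium, put flow $x_{ij}p_j$ on $i\to j$ and $a_{ij}p_j$ on $j\to i$. By (1)–(3) this is a circulation in the E-V graph. It is positive on every ownership arc, so each such arc lies on a cycle.

In a regular market every node meets an ownership arc within its component, so each component is a market of its own. Process the components in topological order. Multiply the prices in a component $C$ by a common factor, large enough that for each arc $i\to j$ entering $C$, the ratio $v_{ij}/p_j$ is at most the best ratio of $i$ in its own component. Then (3) holds for all goods. Traders own and buy only within their components, so (1) and (2) are unaffected. □

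To see how far prices can spread, let trader $j<m$ own $1/8$ of the single unit of good $j$ and value only good $j+1$. Let one more trader own everything else and value only good 1. Then $N=O(m)$, and for $\epsilon\le1$ conditions (1)–(3) force $p_{j+1}\le p_j/2$. Reaching such prices from equal ones takes $\Omega(m^2/\epsilon)$ changes of a single price by a factor $1+\epsilon$.

From now on the E-V graph is strongly connected, and units are chosen so that $a_j=1$. We write $d_j$ for the number of owners of good $j$. For $0<\epsilon\le1$ we fix

$$\delta=\epsilon/8,\qquad \lambda=1+\delta,\qquad H\text{ a power of two with }8N/\delta\le H\le 32N/\delta.$$

Both auctions maintain a price $p_j$ for each good and a *rate* $\beta_i$, the money that trader $i$ offers per unit of utility. The money spent by $i$ on $j$ is $f_{ij}$. The *revenue* of a good, and the *spending* and *wealth* of a trader, are

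$$y_j=\sum_i f_{ij},\qquad s_i=\sum_j f_{ij},\qquad W_i=\sum_j a_{ij}y_j.$$

## 3. A Network Formulation of Bidding

The two auctions use the same procedure, with the roles of goods and traders exchanged.

A *bidding network* is a bipartite graph with sides $L$ and $R$. An edge $(l,r)$ has a weight $v_{lr}>0$ and a flow $f_{lr}\ge0$. A node $u$ has a *level* $\pi_u>0$, a *load* $g_u\ge0$ that it must dispose of, and a *room* $\rho_u\in[0,\infty]$ for absorbing load. We require

$$v_{lr}\pi_l\le\lambda\pi_r, \tag{4}$$

$$f_{lr}>0\ \Rightarrow\ \pi_r\le\lambda v_{lr}\pi_l. \tag{5}$$

The forward arc $l\to r$ is *admissible* if $v_{lr}\pi_l>\pi_r$. The backward arc $r\to l$ is admissible if $f_{lr}>0$ and $v_{lr}\pi_l<\pi_r$. The network is *valid* if (4) and (5) hold on all edges and the admissible arcs contain no directed cycle.

```
procedure route(u)
  while g_u > 0
    walk from u along admissible arcs, stopping at the first node w
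      (possibly u) that has ρ_w > 0 or has no admissible outgoing arc
    if ρ_w > 0 then                                           (send)
      t = min(g_u, ρ_w, flows on the backward arcs of the walk)
      add t to the flow on each forward arc of the walk
      subtract t from the flow on each backward arc of the walk
      g_u = g_u − t;  ρ_w = ρ_w − t
    else                                                      (raise w)
      π_w = λ π_w
      do the bookkeeping of the calling auction
end procedure
```
Figure 1: Routing a load

The bookkeeping may increase $\rho_w$, increase loads and add nodes. Nodes may also be added between calls. A new node will always satisfy (4) and (5) on its edges and have no admissible arc in either direction.

**LEMMA 3.1** *A valid network stays valid. An arc can become admissible only when its tail is raised.*

PROOF. A send increases flow only on edges with $v_{lr}\pi_l>\pi_r$. These edges satisfy (5), and their backward arcs are inadmissible.

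Suppose $l\in L$ is raised. Beforehand $v_{lr}\pi_l\le\pi_r$ on all its edges, so (4) survives, and (5) only becomes easier. By (5) before the raise, each of its edges with positive flow now has $\pi_r\le v_{lr}\pi_l$. Hence no admissible arc enters $l$.

Suppose $r\in R$ is raised. Beforehand $\pi_r\le v_{lr}\pi_l$ on its edges with positive flow, so (5) survives, and (4) only becomes easier. By (4) before the raise, all its edges now have $v_{lr}\pi_l\le\pi_r$. Hence no admissible arc enters $r$.

In both cases all new admissible arcs leave a node that no admissible arc enters, so no cycle appears. □

We implement the walks with the dynamic trees of Sleator and Tarjan [19]. This structure maintains a rooted forest on at most $N$ nodes, with costs on the arcs. In $O(\log N)$ amortized operations it can find the root of a node, link a root to a node of another tree, or cut an arc and return its cost. Within the same bound it can find a cheapest arc on the path from a node to its root, or add a constant to all costs on that path. It only adds, subtracts and compares costs.

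A *reset* cuts all tree arcs. Resets take place only between calls to `route`.

**LEMMA 3.2** *Consider a valid network with at most $N$ nodes and $N$ edges. Suppose a room increases only when its node is raised, or when it is set to $\infty$ at a reset. If there are $C$ calls to* `route`*, each node is raised at most $h$ times, and resets cut $C'$ arcs in total, then the work apart from bookkeeping is $O((C+C'+N(h+1))\log N)$.*

PROOF. Each node lists its admissible outgoing arcs at the start and after each of its raises. By Lemma 3.1 the list always contains all its admissible outgoing arcs. We keep a forest of admissible arcs, directed towards the roots, in which every node other than a root has zero room.

A backward tree arc has its flow as its cost. A forward tree arc starts with a cost $M$ that exceeds the total amount sent before the next reset. Each auction will supply such an $M$. A forward arc thus never limits a send, and its flow is recovered from its cost when it is cut.

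In one step we find the root $w$ of $u$. If $\rho_w>0$, we send along the tree path by subtracting $t$ from its costs, and cut the backward arcs that become empty. Otherwise we discard inadmissible arcs from the front of the list of $w$. If an arc remains, we link it; its head lies in another tree by acyclicity. If none remains, we cut the tree arcs entering $w$ and raise $w$.

Except at resets, an arc is cut only when it becomes inadmissible. It cannot then be linked again until its tail is raised. So there are $O(C'+N(h+1))$ links, cuts and list operations. Each send ends a call, exhausts a room or causes a cut. The room of a node is exhausted at most $h+1$ times. The bound follows. □

## 4. Phase 1. A Descending Auction for the Seed

Let $L$ be the goods, with levels $1/p_j$, and let $R$ be the traders, with levels $1/\beta_i$. Each pair with $v_{ij}>0$ is an edge with weight $v_{ij}$ and flow $f_{ij}$. Raising a node thus lowers its price or rate. Conditions (4) and (5) become

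$$v_{ij}\beta_i\le\lambda p_j,\qquad\qquad f_{ij}>0\ \Rightarrow\ p_j\le\lambda v_{ij}\beta_i. \tag{6}$$

Each good tries to collect a *target* $c_j$, and each trader may spend up to a *limit* $\ell_i$, slightly above its income. Very small targets and limits are replaced by zero:

$$c_j=\begin{cases}p_j&\text{if }p_j>H^{-2},\\0&\text{otherwise,}\end{cases}\qquad \ell_i=\begin{cases}\lambda^2\sum_j a_{ij}c_j&\text{if this is at least }1/H,\\0&\text{otherwise.}\end{cases}$$

The load of a good is revenue that it still lacks. The load of a trader is a reduction of its limit that has not yet been dealt with.

```
algorithm descend
  f = 0
  ∀j: p_j = 1;  g_j = c_j;  ρ_j = 0
  ∀i: β_i = 1 / max_j v_ij;  g_i = 0;  ρ_i = ℓ_i
  while some node u has g_u > 0 do route(u)
end algorithm

bookkeeping after a good j is raised:
  increase ρ_j by the drop in c_j
  for each owner i of j, increase g_i by the drop in ℓ_i
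```
Figure 2: The descending auction

Initially (6) holds and no arc is admissible, so the network is valid. Throughout the auction,

$$y_j+g_j=c_j+\rho_j\le\lambda p_j,\qquad\qquad s_i+\rho_i=\ell_i+g_i. \tag{7}$$

Indeed, a send preserves net outflow plus load minus room at every node, and the bookkeeping preserves both equations. The quantity $c_j+\rho_j$ never increases. When $j$ is raised it equals the old target, which is at most $\lambda$ times the new price.

### 4.1 Analysis

**LEMMA 4.1** *Algorithm* `descend` *stops after $O(\frac N\delta\log H\log N)$ operations.*

PROOF. When a good $j$ is raised, $\rho_j=0$. Either the walk started at $j$, so $g_j>0$, or it entered $j$ by a backward arc, so $y_j>0$. By (7), $c_j>0$, and hence $p_j>H^{-2}$. All prices therefore stay above $H^{-2}/\lambda$.

When a trader $i$ is raised, $\rho_i=0$. If the walk entered $i$ from a good $j$, then $v_{ij}\beta_i>p_j$. Otherwise $g_i>0$, so $s_i>0$ by (7), and (6) gives $v_{ij}\beta_i\ge p_j/\lambda$ for some $j$. In both cases $\beta_i$ is at least $(\lambda H)^{-2}$ times its initial value.

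Thus every node is raised at most $h=O(\frac1\delta\log H)$ times. A raise of good $j$ takes $O(d_j)$ bookkeeping and increases at most $d_j$ loads. There are therefore at most $m+Nh$ calls to `route`. The total load ever created is at most $m+\lambda^2m<H$, so Lemma 3.2 applies with $M=H$. □

**LEMMA 4.2** *At the end of* `descend`*, some price is at least $1/\lambda$.*

PROOF. The room of a trader never increases, so a trader with positive room has never been raised. By (6), the good it values most has price at least $1/\lambda$. It suffices to show that some trader always has positive room.

Consider the first moment at which this fails. It is either the start or the end of a send, and a send changes no price. Hence $S=\sum_jp_j\ge1/\lambda$ at that moment. By (7) and the definition of the limits,

$$\lambda^2\Big(S-\frac m{H^2}\Big)-\frac nH\ \le\ \sum_i\ell_i\ \le\ \sum_is_i=\sum_jy_j\ \le\ \lambda S.$$

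This gives $\delta\le\lambda\delta S\le(m+n)/H\le\delta/8$, a contradiction. □

The *seed goods* are those with final price above $H^{-2}$. There is at least one, by Lemma 4.2. We reset the forest, delete the flows into all other goods and set their prices to zero. The *seed traders* are those whose spending is still positive.

**LEMMA 4.3** *After this deletion:*

*(a) every seed good has $H^{-2}<p_j\le y_j\le\lambda p_j\le\lambda$;*

*(b) every seed trader has $s_i\le\lambda^2W_i$ and $W_i\ge1/(2H)$;*

*(c) $v_{ij}\beta_i\le\lambda H^{-2}$ for every seed trader $i$ and every good $j$ outside the seed.*

PROOF. All loads are zero, so (7) gives (a). It also gives $c_j\le y_j$ for every good, and this survives the deletion. For a seed trader, $0<s_i\le\ell_i\le\lambda^2W_i$. A positive limit is at least $1/H$, and $\lambda^2\le2$, which gives (b). Part (c) is (6) at the prices with which `descend` ended. □

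## 5. Phase 2. An Ascending Auction with a Falling Scale

In the second auction a good is first *unopened*, then *live*, and finally *settled*. Live and settled goods are called *open*. A trader is first *waiting* and then *active*. At the start the seed goods are live and the seed traders are active.

The network consists of the active traders, which form $L$ with levels $\beta_i$, and the open goods, which form $R$ with levels $p_j$. Conditions (4) and (5) again become (6). The admissible arcs at the start are reversals of admissible arcs of Phase 1, so the network is valid.

The load $g_i$ of a trader is its unspent cash; waiting traders also hold cash. Traders have no room and goods have no load. A live good has room $\lambda p_j-y_j$. A settled good has infinite room, so its price no longer changes and no walk passes through it. An unopened good has $p_j=y_j=0$, and we record its best *bid*

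$$b_j=\max\{v_{ij}\beta_i: i\text{ active}\}.$$

Revenue is passed to the owners in batches, and a fraction $\delta$ of it is withheld. Let $z_j$ be the part of $y_j$ not yet passed on; initially $z_j=0$. A send that ends at good $j$ increases both $y_j$ and $z_j$ by the amount sent, and changes no other revenue. In particular, revenues never decrease. The income received by trader $i$ so far is

$$I_i=(1-\delta)\sum_j a_{ij}(y_j-z_j).$$

The auction proceeds in *stages*, each with a *scale* $\Delta$.

```
algorithm ascend
  ∀i: g_i = max(0, I_i − s_i)
  Δ = H
  repeat                                                  (one stage)
    θ = Δ / H³
    while one of the following rules applies, apply it
      open(j):  if j is unopened and b_j ≥ θ
                  pick an active i with v_ij β_i = b_j
                  make j live;  p_j = b_j;  f_ij = z_j = b_j
      admit(i): if i is waiting and g_i ≥ Δ
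                  make i active
                  β_i = min { max(p_j, θ) / v_ij : v_ij > 0 }
      bid(i):   if i is active and g_i > 0
                  route(i)
      pay(j):   if j is live and z_j ≥ d_j Δ
                  for each owner i of j: g_i = g_i + (1−δ) a_ij z_j
                  z_j = 0
    reset the forest
    settle every live good with y_j ≥ H² Δ
    if some good is live then Δ = Δ/2
    else if all goods are open and all traders are active then stop
    else
      μ = max ( {g_i : i waiting} ∪ {H³ b_j : j unopened} )
      Δ = min(Δ/2, μ)
end algorithm
```
Figure 3: The ascending auction

The rule `open` has priority. It is executed as soon as it applies, including inside `route` directly after a trader is raised. The other rules may be applied in any order.

A trader who opens a good does so on credit, without using its cash. Define the *credit* $\kappa_i$ as the initial value of $\max(0,s_i-I_i)$ plus the opening prices of the goods opened by $i$. Every rule preserves

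$$s_i+g_i=I_i+\kappa_i. \tag{8}$$

For a waiting trader this reads $g_i=I_i$.

**LEMMA 5.1** *The network stays valid, and the following hold.*

*(a) Every open good has $\theta\le p_j\le y_j$, and every live good has $y_j\le\lambda p_j$.*

*(b) Every unopened good has $b_j\le2\theta$.*

*(c) At the start of a stage, $z_j\le2d_j\Delta$ for live goods and $g_i\le2\Delta$ for all traders. In every stage but the first, active traders start with $g_i=0$.*

*(d) The scale stays positive and at least halves between stages.*

PROOF. We use induction over the execution. Part (a) holds for seed goods by Lemma 4.3, and for other goods when they are opened. A live good is raised only when $y_j=\lambda p_j$, and $\theta$ decreases, so (a) persists.

A newly opened good has $p_j\ge v_{ij}\beta_i$ for all active $i$, with equality on its only edge of positive flow. A newly admitted trader has no flow, and by (a) it has $v_{ij}\beta_i\le p_j$ for all open $j$. So new nodes satisfy (6) and have no admissible arcs. Lemma 3.1 gives validity.

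At the start of the first stage, $\theta=H^{-2}$, $z_j=0$ and $g_i\le\lambda m$. Lemma 4.3(c) then gives (b), and (c) is immediate. At the end of a stage no rule applies. Thus $b_j<\theta$ for unopened goods, $z_j<d_j\Delta$ for live goods, $g_i<\Delta$ for waiting traders and $g_i=0$ for active ones. These inequalities give (b) and (c) if the scale is halved. If it is set to $\mu$, no good is live, and the definition of $\mu$ gives them. Within a stage, an admission creates bids of at most $\theta$ on unopened goods, and a raise multiplies bids below $\theta$ by at most $\lambda$. So (b) persists.

For (d) we must show that $\mu>0$. When $\mu$ is computed, the open goods and active traders form a nonempty proper subset of the E-V graph, so some arc leaves this set. If the arc is $i\to j$, then $b_j>0$. If it is $j\to i$, then $j$ is settled and $i$ is waiting. When $j$ was settled, at some scale $\Delta'$, it had $z_j<N\Delta'<H^2\Delta'\le y_j$. The difference $y_j-z_j$ has not changed since, so $g_i=I_i>0$. □

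### 5.1 Analysis

The bounds below apply to every finite initial part of the execution, so they also prove termination. For a given stage, let $Q$ be the value of

$$\Phi=\sum_ig_i+\sum_{j\text{ live}}z_j$$

at its start, plus the opening prices of the goods opened during it. By Lemma 5.1,

$$Q\le2\Delta\Big(n+\sum_jd_j+m\Big)\le4N\Delta.$$

**LEMMA 5.2** *In a stage of scale $\Delta$, the sum of $d_j$ over all executions of* `pay`$(j)$ *is at most $Q/(\delta\Delta)$. From the start of this stage onward, through all later stages, $\sum_jy_j$ grows by at most $H\Delta$.*

PROOF. A send does not increase $\Phi$, an opening increases it by the opening price, and `pay`$(j)$ decreases it by $\delta z_j$. Since $\Phi\ge0$, the batches $z_j$ paid in this stage have a total $Z\le Q/\delta$. Each batch is at least $d_j\Delta$, which proves the first claim.

Revenue grows only through openings and through sends, and sends use cash. Its growth in the stage is therefore at most

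$$Q+(1-\delta)Z\le Q/\delta\le4N\Delta/\delta\le H\Delta/2.$$

Summing over this and all later stages, whose scales at least halve, proves the second claim. □

The same calculation shows that $M=H\Delta$ can be used in Lemma 3.2.

For a node $u$, let $\Delta_u$ be the scale at which it joins the network, and let $\theta_u=\Delta_u/H^3$. Seed nodes have $\Delta_u=H$. The next lemma is the reason that the magnitudes of the data do not matter.

**LEMMA 5.3** *Each good is live in $O(\log H)$ stages. Each node is raised $O(\frac1\delta\log H)$ times.*

PROOF. An open good has $y_j\ge\theta_j$. The scale halves while it is live, so it is settled no later than the end of the stage of scale $\Delta_j/H^5$.

Suppose good $j$ joins at price $\bar p\ge\theta_j$. Its revenue is then at most $\lambda\bar p$. By Lemma 5.2, at all later times

$$p_j\le y_j\le\lambda\bar p+H\Delta_j\le(\lambda+H^4)\bar p.$$

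When trader $i$ joins, some good $k$ satisfies $\lambda v_{ik}\beta_i\ge\bar p$, where now $\bar p=\max(p_k,\theta_i)$. For an admitted trader, take the good attaining the minimum in `admit`. For a seed trader, take any good on which it spends and use (6).

The price of $k$ never exceeds $(\lambda+H^4)\bar p$. Indeed, if $k$ is already settled its price is fixed. Otherwise $y_k\le\lambda\bar p$ when $i$ joins, and Lemma 5.2 applies as above. By (6) and Lemma 5.1(b), we always have $v_{ik}\beta_i\le\max(\lambda p_k,2\theta_i)$. Hence $\beta_i$ grows by a factor $O(H^4)$.

Each raise multiplies a price or a rate by $\lambda$, and the claim follows. □

Call the transfer to one owner in `pay` a *payment*.

**LEMMA 5.4** *Algorithm* `ascend` *makes $O(\frac N\delta\log H)$ payments and stops after $O(\frac N\delta\log H\log N)$ operations.*

PROOF. By Lemma 5.3, $O(m\log H)$ stages start with a live good. Any other stage has $\Delta\le\mu$, so it opens a good or admits a trader. There are thus $O(N\log H)$ stages.

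We next sum $Q/\Delta$ over the stages. The first stage contributes at most $4N$. In later stages there are three kinds of contribution.

- A live good contributes at most $2d_j$ in each of $O(\log H)$ stages.
- An opening contributes at most 2.
- A waiting trader contributes at most 4 in total. Its cash does not decrease while it waits, and is at most $2\Delta'$ at the start of the last stage in which it waits, where $\Delta'$ is the scale of that stage. The preceding scales are at least $2\Delta',4\Delta',\dots$

The sum is therefore $O(N\log H)$, and Lemma 5.2 bounds the number of payments.

Between two calls to `route`$(i)$ there is a payment to $i$. So the number of calls is $C=O(\frac N\delta\log H)$. A tree arc cut at a reset leaves a live good or a trader visited in that stage. Such a trader either started a call or is adjacent to a live good. By Lemma 5.3, $C'\le C+O(N\log H)$. Lemmas 3.2 and 5.3 now bound the work in `route`.

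We keep the bids on unopened goods and the cash of waiting traders in two heaps. Admitting or raising a trader costs one heap update for each good it values, and a payment costs at most one update. Pending applications of `bid` and `pay` are kept in lists, and the live goods are scanned a constant number of times per stage. All this work is within the stated bound. □

## 6. The Approximation Guarantee

When `ascend` stops, all goods are settled and all traders are active with no cash. We output the revenue $y_j$ as the price of good $j$, together with the allocation $x_{ij}=f_{ij}/y_j$.

**LEMMA 6.1** *At termination, $z_j\le\delta y_j$ and $p_j\le y_j\le\lambda^2p_j$ for every good $j$.*

PROOF. Suppose $j$ is settled at scale $\Delta$. At that moment $z_j<N\Delta\le H\Delta/2$ and $H^2\Delta\le y_j\le\lambda p_j$. By Lemma 5.2, applied to the next stage if there is one, $y_j$ and $z_j$ later grow by at most $H\Delta/2$. Hence the final $z_j$ is at most $H\Delta\le\delta y_j$, and $y_j$ grows by a factor of at most $1+1/H\le\lambda$. The lower bound on $y_j$ is Lemma 5.1(a). □

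**LEMMA 6.2** *At termination, $(1-2\delta)W_i\le s_i\le(1+4\delta)W_i$ for every trader $i$.*

PROOF. Wealth never decreases in `ascend`. An admitted trader has $W_i\ge I_i=g_i\ge\Delta_i$ on admission. A seed trader has $W_i\ge1/(2H)$ and $\Delta_i=H$. In both cases

$$W_i\ge\frac{\Delta_i}{2H^2}=\frac{H\theta_i}{2}. \tag{9}$$

Trader $i$ opens at most $m$ goods, each at a price of at most $2\theta_i$. By (9), this credit is at most $4mW_i/H\le\delta W_i$. By Lemma 4.3(b), the initial credit is at most $(\lambda^2-1+\delta)W_i\le4\delta W_i$. So $0\le\kappa_i\le5\delta W_i$.

Lemma 6.1 gives $(1-\delta)^2W_i\le I_i\le(1-\delta)W_i$. Since $g_i=0$, equation (8) gives $s_i=I_i+\kappa_i$, and the claim follows. □

**THEOREM 6.1** *Let $0<\epsilon\le1$. Consider a linear exchange market in which every trader values some good. If the market is regular, and in particular if it has an equilibrium with positive prices, then a $(1+\epsilon)$-approximate equilibrium with $\sum_ix_{ij}=a_j$ for all $j$ can be computed deterministically in $O(\frac N\epsilon\log\frac N\epsilon\log N)$ arithmetic operations and comparisons.*

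PROOF. By Lemma 2.1 it suffices to run `descend` and `ascend` on each strongly connected component. The output prices $y_j$ are positive, and $\sum_ix_{ij}=1$. At these prices trader $i$ has budget $W_i$ and spends $s_i$, so Lemma 6.2 gives (2).

If $x_{ij}>0$, then (6) and Lemma 6.1 give, for every good $k$,

$$\frac{v_{ij}}{y_j}\ \ge\ \frac{v_{ij}}{\lambda^2p_j}\ \ge\ \frac1{\lambda^3\beta_i}\ \ge\ \frac{v_{ik}}{\lambda^4p_k}\ \ge\ \frac{v_{ik}}{\lambda^4y_k}.$$

Since $\lambda^4\le1+8\delta=1+\epsilon$, this proves (3). Lemmas 4.1 and 5.4 give the operation count. □

## 7. Bounding the Precision

Exact arithmetic could produce long numbers, because sums of very different sizes are added together. We now show that short numbers suffice.

We use a word RAM with words of $\Omega(\log\frac N\epsilon)$ bits. A *float* is an integer times a power of two, where the integer and the exponent each occupy $O(1)$ words. Sums, products and quotients of positive floats can be approximated from below in constant time, with relative error any fixed power of $1/H$. We treat the normalized endowments $a_{ij}/a_j$ as exact real numbers that can be evaluated to this accuracy. The algorithm changes in three ways.

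*Levels.* Take $\lambda=2^{1/q}$ and $\delta=\lambda-1$, where $q=\lceil K/\epsilon\rceil$ for a sufficiently large absolute constant $K$. Replace each positive normalized utility by an integer power of $\lambda$ within a factor $\lambda$ of it. Round $\mu$ down to a power of two; Lemma 5.1(b) and (c) leave room for this. All scales are now powers of two, and all positive prices, rates and bids are integer powers of $\lambda$. We store their exponents and compare them exactly. A table of approximations to $\lambda^0,\dots,\lambda^{q-1}$ converts them to floats. It can be built in $O(q+\log H\log q)$ time by bisection and repeated multiplication.

*Money.* Let $\xi=H^{-c}$ for a sufficiently large constant integer $c$. The *unit* of a stage is $\omega=\xi\theta$, and `descend` uses the unit $\xi H^{-2}$ of the first stage. Write $[t]$ for a nonnegative multiple of the current unit lying between $t-2\omega$ and $t$.

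- A nonzero target is $[p_j]$. Each term of a limit is $[\lambda^2a_{ij}c_j]$, except that the previous value of the term is kept if it is smaller.
- An opening sets $p_j=b_j$ and $f_{ij}=z_j=[b_j]$.
- When a live good joins or is raised, its room is set to $\max(0,[\lambda p_j]-y_j)$.
- A payment $t$ to an active trader is replaced by $[t]$. Payments to a waiting trader are accumulated in a float, rounding down with relative error $\xi$ per operation. On admission its cash becomes $[g_i]$. The initial income is treated as one payment for each seed good owned.

*Settled goods.* Flows into settled goods only increase, and they influence no later decision. We record them as floats, with relative error $\xi$ per addition. In the analysis, $f_{ij}$ still denotes the exact flow.

**LEMMA 7.1** *The modified auctions obey the bounds of Lemmas 4.1 and 5.4. At termination, (6) holds for the rounded utilities, $y_j=(1\pm O(\delta))p_j$, and $s_i=(1\pm O(\delta))W_i$.*

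PROOF. Levels and sends are exact, so Section 3 is unaffected. Rounding only lowers targets, limits and payments, and targets and limits still never increase. Hence (7) and Lemmas 4.1 and 5.2 keep their proofs. In Lemma 4.2, the lower bound on $\sum_i\ell_i$ drops by at most $6N\omega\le\delta/8$, and the contradiction remains.

Whenever a price is rounded, the unit is at most $\xi p_j$. So in Lemmas 4.3, 5.1 and 6.1, the inequality $p_j\le y_j$ becomes $(1-2\xi)p_j\le y_j$. In Lemma 5.3 this costs one more stage and a constant factor in the growth of the levels. The cash of a waiting trader still never decreases, and it is positive after a payment. Thus Lemma 5.1(d) and Lemma 5.4 follow as before.

Inequality (9) is unchanged. Rounding a payment to an active trader, or its cash on admission, loses at most $2\xi\theta_i\le2\xi W_i$. A payment to a waiting trader loses $O(\xi)W_i$. There are $O(H\log H)$ payments, so for $c$ large enough trader $i$ loses at most $\delta W_i$ in all. This changes (8), and the bound on the initial credit, by at most $\delta W_i$ each. The proof of Lemma 6.2 gives the last claim. □

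**LEMMA 7.2** *If the data are floats, every number stored by the modified auctions occupies $O(1)$ words.*

PROOF. In `descend`, all amounts of money are multiples of the unit and are at most $H$.

In a stage of `ascend`, a live good starts with $y_j<2H^2\Delta$. This is clear in the first stage, and later it holds because the good was not settled at scale $2\Delta$. The good gains at most $H\Delta$ during the stage, and the total cash is at most $Q\le H\Delta$. Each unit is a multiple of the next, and the forest is empty between stages. Hence flows into live goods, their revenues and rooms, the cash of active traders and all tree costs are integer multiples of $\omega$ of size $H^{O(1)}\omega$. They are stored exactly. Every $t$ for which $[t]$ is needed obeys the same size bound, so $[t]$ can be found in constant time.

It remains to bound the exponents. Let $a_{min}$, $v_{min}$ and $v_{max}$ be the extreme positive normalized data. An active trader has $\beta_i\ge\theta/(\lambda v_{max})$, by the proof of Lemma 5.3. A settled good has $y_j-z_j\ge\Delta$. The two cases in the proof of Lemma 5.1(d) then give

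$$\mu=\Omega\big(\Delta\cdot\min(v_{min}/v_{max},\,a_{min})\big).$$

There are $O(N\log H)$ stages. So the exponents of the scales, and with them those of all levels and amounts, are at most $H^{O(1)}$ times one plus the largest absolute logarithm of a positive input number. Such exponents fit in $O(1)$ words. □

**THEOREM 7.1** *Under the assumptions of Theorem 6.1, suppose that the data are floats. Then a $(1+\epsilon)$-approximate equilibrium consisting of floats can be computed deterministically in $O(\frac N\epsilon\log\frac N\epsilon\log N)$ time on a word RAM.*

PROOF. Lemmas 7.1 and 7.2 give the time bound. Each recorded flow undergoes $O(H\log H)$ additions, so its relative error is at most $\delta$. Returning to the original units, we can therefore compute float prices within a factor $1\pm O(\delta)$ of $y_j/a_j$. We can also compute float allocations between $(1-O(\delta))\,a_jf_{ij}/y_j$ and $a_jf_{ij}/y_j$.

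By Lemma 7.1 and the calculation in Theorem 6.1, conditions (1)–(3) hold with error $O(\delta)$. The rounding of the utilities adds only a factor $\lambda^2$ in (3). Since $\delta\le1/q\le\epsilon/K$, the error is at most $\epsilon$ for $K$ large enough. Finally, the scaling factors in Lemma 2.1 can be taken to be powers of two. □

## 8. Conclusions

For fixed $\epsilon$, the per-trader guarantee of Garg and Kapoor can be obtained in nearly linear time on every regular market, however widely its prices are spread. Two questions remain. One is whether an auction of this kind can have a smaller dependence on $1/\epsilon$. The other is whether the seed and the falling scale extend to the gross substitute demands of [8].
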